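# Retraining a Mollifier on Its Own Private Samples: A Sharp Threshold at Tilt ε/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A locally private sampler lets a user release a synthetic record whose law stays close to a public reference distribution. A good reference is often unavailable, so it is natural to retrain the reference on the private records already released. We ask whether this loop settles down. We work on finite domains and, for most results, in the limit of many users per round.

The answer depends on the bound τ placed on each user's maximum-likelihood exponential tilt of the reference. Suppose τ ≤ ε/4, which is the bound respected by the boosted sampler of Husain, Balle, Cranko and Nock. Then retraining minimizes a convex function and converges for every population, even without public data. Now take any larger bound, up to and including the optimal KL projection, and let the fraction of public data lie strictly between 0 and $1-e^{-\varepsilon/2}$. Then retraining can fail to converge, and finding a self-consistent reference to inverse-polynomial accuracy is PPAD-complete. A public fraction above this range restores convergence but limits the capture of rare modes.

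## I. INTRODUCTION

In this paper, we study what happens when private synthetic data is fed back into the sampler that produced it. Husain, Balle, Cranko and Nock [1] obtain ε-local differential privacy by keeping every user's sampling distribution in a mollifier around a reference. They suggest learning the reference from public data. After one round of collection, however, the server also holds the released samples, and it can train on them at no further privacy cost.

Two samplers appear in [1]. The first is the KL projection onto the mollifier. The second, MBDE, uses boosting to build an exponential tilt bounded by ε/4, and so explores only part of the mollifier. For a single release the projection is never worse in KL divergence, and later work showed that clipping rules of this kind are minimax optimal in several settings [2, 3].

Our main contribution is to show that the constant ε/4 is an exact boundary under retraining. We join the two samplers by a family indexed by the tilt bound τ. For τ ≤ ε/4, retraining on a finite domain converges at an explicit rate, although the update need not be a contraction. For every τ > ε/4 and every public fraction in $(0,1-e^{-\varepsilon/2})$, there is a population on which retraining fails to converge. In the same range, users' distributions can encode circuits with feedback, which makes the search for a fixed point PPAD-complete. These results concern exact population updates. For small tilts we also give a guarantee when the server sees one sample at a time.

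After defining the samplers and the retraining algorithm, we state the theorems. We then work through two small populations and compare the results with related research. The proofs are in the appendix.

## II. METHOD

Let $\mathcal X$ have $k\ge2$ symbols. User distributions, the public distribution and initial references have full support. We write $b=e^{\varepsilon/2}$, $\langle P,f\rangle=\sum_xP(x)f(x)$ and $\mathrm{clip}(y;l,u)=\min\{\max\{y,l\},u\}$. The mollifier relative to $Q$ is

$$\mathcal M_{\varepsilon,Q}=\{R:\ Q/b\le R\le bQ\}.$$

Any two members are within a factor $e^\varepsilon$ of each other. Sampling from a member chosen using private data is therefore ε-private [1].

**Tilted samplers:** The tilt of $Q$ by $f:\mathcal X\to\mathbb R$ is $Q^f=Qe^f/\langle Q,e^f\rangle$. For $0<\tau\le\varepsilon/2$, a user holding $P$ samples from

$$S_\tau(P,Q)=\operatorname{argmin}\big\{\mathrm{KL}(P,R):\ R=Q^f,\ \|f\|_\infty\le\tau,\ R\in\mathcal M_{\varepsilon,Q}\big\}.\tag{1}$$

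At $\tau=\varepsilon/2$ the tilt constraint is redundant, and (1) is the mollification mechanism of [1]. For $\tau\le\varepsilon/4$ the mollifier constraint is redundant. MBDE works in this second range: its coefficients sum to at most $\varepsilon/(4\log2)$, so classifiers bounded by $\log 2$ give a tilt bounded by $\varepsilon/4$.

**Retraining:** A population is a finite list of distributions $P_j$ with positive weights $w_j$ summing to one. In each round, fresh users release one sample each. The server mixes the pool with a fraction $\alpha\in[0,1)$ of public data from $Q_0$. With $\lambda=1-\alpha$, the mixture has law

$$T(Q)=\alpha Q_0+\lambda\sum_jw_jS_\tau(P_j,Q).\tag{2}$$

```
Algorithm 1 RETRAIN(Q_0, Q_1, α, τ, (η_t))
input: public distribution Q_0, initial reference Q_1, public fraction α,
       tilt bound τ, steps η_t in (0,1] with infinite sum;
for t = 1, 2, ... do
    publish Q_t and collect samples, obtaining the law T(Q_t)
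    Q_{t+1} ← (1 − η_t) Q_t + η_t T(Q_t)
end for
```

Taking $\eta_t=1$ replaces the old data, and taking $\eta_t=1/(t+1)$ keeps all of it. Each user reports once, so the whole protocol is ε-locally private.

**Theorem 1** *Let $0<\alpha<1$ and $\sup_t\eta_t<1$. Algorithm 1 converges for every finite domain, population, $Q_0$ and $Q_1$ if and only if*

$$\tau\le\varepsilon/4\qquad\text{or}\qquad\alpha\ge1-e^{-\varepsilon/2}.$$

This follows from Theorem 2, Proposition 4 and Theorem 5 below.

**Small tilts always converge:** Let $\mathcal F\subseteq[-\varepsilon/4,\varepsilon/4]^{\mathcal X}$ be compact and convex, with $0\in\mathcal F$. The cube $[-\tau,\tau]^{\mathcal X}$ with $\tau\le\varepsilon/4$ gives $S_\tau$. The scaled convex hull of a class of weak classifiers gives boosting with maximum-likelihood coefficients. Define

$$F_P(Q)=\max_{f\in\mathcal F}\big\{\langle P,f\rangle-\log\langle Q,e^f\rangle\big\},\qquad G(Q)=\alpha\,\mathrm{KL}(Q_0,Q)+\lambda\sum_jw_jF_{P_j}(Q).$$

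The expression in braces is the user's gain $\mathrm{KL}(P,Q)-\mathrm{KL}(P,Q^f)$. Both $F_P$ and $G$ are convex on the closed simplex.

**Theorem 2** *Let $0\le\alpha<1$, and let each user in (2) sample from $Q^f$ for a gain-maximizing $f\in\mathcal F$. Then $Q_t$ converges to a minimizer of $G$. For every minimizer $Q^*$,*

$$G(Q_t)-G(Q^*)\le\frac{\mathrm{KL}(Q^*,Q_1)}{\eta_1+\dots+\eta_t}.\tag{3}$$

*If $\eta_t\equiv1$ and $Q_1=Q_0$, then $\|T(Q_s)-Q_s\|_1\le\sqrt{\varepsilon/t}$ for some $s\le t$.*

*If users instead choose $f\in\mathcal F$ with gain within $\xi$ of the maximum, then $\min_{s\le t}G(Q_s)-G(Q^*)$ is at most $\xi$ plus the right side of (3).*

The limit behaves like a median. For the cube with $\tau=\varepsilon/4$, Jensen's inequality and Hoeffding's lemma give

$$\tfrac\varepsilon2\mathrm{TV}(P,Q)-\tfrac{\varepsilon^2}{32}\le F_P(Q)\le\tfrac\varepsilon2\mathrm{TV}(P,Q).$$

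So at $\alpha=0$ the limit minimizes the average total variation distance to the users, up to $\varepsilon/16$.

The average gain can also be minimized from individual samples, for an arbitrary fixed sequence of users.

**Theorem 3** *Fix $P_1,\dots,P_n$ with $n\ge4\log k$. Let $U$ be uniform, $Q_1=U$, $\eta=\sqrt{\log k/(2bkn)}$ and $\zeta=(\log k)/n$. Suppose user $t$ releases one sample $X_t$ from a gain-maximizing $\mathcal F$-tilt of $Q_t$, and the server sets*

$$Q_{t+1}=\frac{Q_t+\eta\mathbf 1_{X_t}+\zeta U}{1+\eta+\zeta}.$$

*Then*

$$\mathbb E\,\frac1n\sum_{t}F_{P_t}(Q_t)\le\min_Q\frac1n\sum_tF_{P_t}(Q)+\sqrt{\frac{8bk\log k}{n}}.$$

**Enough public data stabilizes every tilt:** The next statement holds for all $\tau\in(0,\varepsilon/2]$.

**Proposition 4** *The map $T$ is $\lambda b$-Lipschitz in total variation. If $\alpha>1-e^{-\varepsilon/2}$, Algorithm 1 converges to the unique fixed point $Q^*$, and*

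$$Q^*\le\frac{\alpha}{1-\lambda b}\,Q_0.\tag{4}$$

*If $\alpha=1-e^{-\varepsilon/2}$ and $\sup_t\eta_t<1$, it converges to some fixed point.*

Inequality (4) shows the cost of this remedy. A mode that is very rare in the public data stays very rare, even if every user holds it.

**Larger tilts can fail:** The next two theorems hold however slightly τ exceeds ε/4.

**Theorem 5** *Let $\varepsilon/4<\tau\le\varepsilon/2$ and $0<\alpha<1-e^{-\varepsilon/2}$. There are a population on $\lceil2b/\alpha\rceil+5$ symbols, a public distribution $Q_0$ and a neighbourhood $\mathcal D$ of $Q_0$ with the following properties. The map $T$ has exactly one fixed point. For every step sequence, Algorithm 1 fails to converge from every $Q_1\in\mathcal D$ that does not give three designated symbols equal mass.*

The exceptional starts form a set of codimension two, which contains $Q_0$ itself. Damping the updates or keeping all past data does not remove the failure. A server might hope to compute a fixed point by some other method, but this is hard even when the population is known.

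**Theorem 6** *Fix $\varepsilon,\tau,\alpha$ as in Theorem 5, with $b$, $e^{2\tau}$ and $\alpha$ rational. Given a rational population, $Q_0$ and $\delta>0$, it is PPAD-complete to find a full-support $Q$ with $\|T(Q)-Q\|_1\le\delta$. Hardness holds already for some $\delta=\Theta(k^{-4})$.*

For $\tau\le\varepsilon/4$, Theorem 2 solves the same problem in $\lceil\varepsilon/\delta^2\rceil$ rounds.

## III. EXPERIMENTS

Our two experiments are exact calculations and involve no simulation.

**A rare mode.** Let $\mathcal X=\{0,1\}$, $\tau=\varepsilon/4$ and $0<\alpha<1-e^{-\varepsilon/2}$. Every user holds the same $P$. If $y=Q(1)\le P(1)$, the sampler gives symbol 1 the mass

$$\min\Big\{P(1),\ \frac{by}{1+(b-1)y}\Big\}.$$

The limit of retraining is a fixed point with $y>0$. It therefore satisfies

$$y\ge\min\Big\{\lambda P(1),\ \frac{\lambda b-1}{b-1}\Big\},$$

however small $Q_0(1)$ is.

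**Three cyclic users.** Let $b=3/2$, $\alpha=0$ and $\tau=\varepsilon/2$. The population consists of $(0.6,0.3,0.1)$ and its two cyclic shifts, with equal weights. Near the uniform distribution $U$, each user multiplies the mass of her favourite symbol by $b$ and that of her least favourite by $1/b$. The middle symbol takes the rest. With indices modulo 3,

$$T(Q)(j)=\tfrac13\big[(b+b^{-1})Q(j)+1-bQ(j-1)-b^{-1}Q(j+1)\big].$$

Let $\omega$ be a primitive cube root of unity. The map multiplies $\sum_j\omega^jQ(j)$ by $(b+b^{-1}-b\omega-b^{-1}\bar\omega)/3$. This number has real part $13/12$, so $U$ is a repelling fixed point.

## IV. RESULTS

The first experiment shows that small tilts can capture a mode that the public data almost misses, which (4) forbids at large public fractions. The slope of $T$ near $y=0$ approaches $\lambda b>1$, so contraction does not explain Theorem 2.

The second shows how the projection loses stability. A saturated symbol passes changes in its mass, with the opposite sign, to an unsaturated symbol, and these transfers can form a cycle. With $\tau=\varepsilon/4$ and the same users, $U$ minimizes $G$ by symmetry and convexity. Inequality (7) below then shows that $\mathrm{KL}(U,Q_t)$ never increases.

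Earlier work on locally private sampling treats global minimax risk [2], local minimax risk [3], public priors [4] and multiple samples [5]. There the reference is fixed before sampling. We know of no previous analysis of feeding the releases back into it.

The closest dynamical results concern generative models retrained on curated outputs, as modelled by Ferbach et al. [6]. For curation among $J$ candidates, Zhao, Fu and Pham [7] prove contraction in total variation when the reference fraction exceeds $1-1/J$. Proposition 4 is the analogue of their sufficient condition. Theorem 1 gives a necessary and sufficient condition for our samplers, with a second boundary at ε/4 that the Lipschitz bound does not detect.

Anagnostides et al. [8] show that performative stability becomes PPAD-complete just beyond the contraction regime. Their reductions are free to design the distribution map. In Theorem 6 the privacy mechanism is fixed, and only the data can be chosen.

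Several proof ideas come from elsewhere:

- Theorem 2 adapts the alternating minimization argument of Csiszár and Tusnády [9]. The function $F_P$ is a divergence of the type studied by Dupuis and Mao [10].
- Theorem 3 uses a logarithmic potential, as in the analysis of Soft-Bayes [11].
- Theorem 6 reduces from Pure-Circuit [12], through inhibitory networks similar to the games of Papadimitriou and Peng [13].
- Theorem 5 uses a ring of three inhibitors, a classical oscillator [14].

## V. DISCUSSION AND CONCLUSION

For one release, restricting tilts to ε/4 leaves part of the mollifier unused. Under retraining with a small positive public fraction, it is exactly the restriction in the family (1) that guarantees convergence. Its cost is at most a factor of two in ε, because every member of $\mathcal M_{\varepsilon/2,Q}$ is feasible for $S_{\varepsilon/4}$.

Our threshold concerns the family (1), and other private samplers may be stable for other reasons. MBDE with its original fixed coefficients is covered only through the shortfall $\xi$ in Theorem 2. The negative theorems use constructed populations and require $\alpha>0$. At $\alpha=0$ we have shown only the local instability of the second experiment.

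## APPENDIX: PROOFS

### A. The form of the sampler, and Proposition 4

Put $K=e^{2\tau}$ and $a=b/K\ge1/b$. A distribution $R$ is feasible in (1) exactly when

$$cQ\le R\le cKQ\quad\text{for some }c\in[1/b,a].$$

For the forward direction, take $c=\min\{a,\min_xR(x)/Q(x)\}$. The converse is immediate.

Let $\Gamma$ be the following path of pairs $(s,c)$. First $c=1/b$ and $s$ increases from 0 to 1. Next $s=1$ and $c$ increases to $a$. Finally $c=a$ and $s$ increases to infinity. The function

$$R_{s,c}=\mathrm{clip}(sP;\,cQ,\,cKQ)$$

is continuous and pointwise nondecreasing along $\Gamma$. Its total mass runs from $1/b$ to $b$.

**Lemma 7** *At any point of $\Gamma$ where $R_{s,c}$ has mass one, it is the unique minimizer in (1). Moreover,*

$$\mathrm{TV}\big(S_\tau(P,Q),S_\tau(P,Q')\big)\le b\,\mathrm{TV}(Q,Q').$$

*Proof.* Let $R=R_{s,c}$ have mass one, and let $R'\ne R$ be feasible with parameter $c'$. Put $d=P/R-1/s$. Where $d>0$ we have $R=cKQ$, so $R'\le(c'/c)R$. Where $d<0$ we have $R=cQ$, so $R'\ge(c'/c)R$. Hence

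$$\langle P,\log(R'/R)\rangle<\langle d,R'-R\rangle\le(c'/c-1)\langle d,R\rangle=(c'/c-1)(1-1/s).$$

The last product is nonpositive on each of the three parts of $\Gamma$. This proves the first claim.

For the second, let $(s,c)$ and $(s',c')$ be normalizing points for $Q$ and $Q'$. By symmetry, assume that $(s,c)$ comes no later on $\Gamma$. Then, pointwise,

$$S_\tau(P,Q)-S_\tau(P,Q')\le\mathrm{clip}(s'P;c'Q,c'KQ)-\mathrm{clip}(s'P;c'Q',c'KQ')\le b\,(Q-Q')_+,$$

since $c'K\le b$. Sum the positive parts. ∎

*Proof of Proposition 4.* Lemma 7 gives the Lipschitz bound. The compact convex set $\{Q:Q\ge\min(\alpha Q_0,Q_1)\}$ contains $Q_1$ and the range of $T$.

If $\lambda b<1$, Banach's theorem gives a unique fixed point. Step $t$ multiplies the distance to it by at most $1-\eta_t(1-\lambda b)$, so the iterates converge. The inequality $Q^*\le\alpha Q_0+\lambda bQ^*$ gives (4).

If $\lambda b=1$, apply Ishikawa's theorem [15]. It states that, for a nonexpansive self-map of a compact convex subset of a Banach space, this iteration converges to a fixed point whenever $\sum_t\eta_t=\infty$ and $\sup_t\eta_t<1$. ∎

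### B. Proof of Theorem 2

Write $g_j(Q,f)=\langle P_j,f\rangle-\log\langle Q,e^f\rangle$ and $F_j=F_{P_j}$. These functions and the tilts are defined on the closed simplex. Sums below are over the relevant supports, and terms involving $Q_0$ are omitted when $\alpha=0$.

The gradient of $g_j$ in $f$ is $P_j-Q^f$. If $f_j$ is a maximizer and $R_j=Q^{f_j}$, convexity of $\mathcal F$ gives

$$\langle P_j-R_j,\,f-f_j\rangle\le0\qquad(f\in\mathcal F).\tag{5}$$

All maximizers give the same tilt, because $g_j$ is strictly concave in $f$ modulo functions constant on the support of $Q$.

*Descent.* Suppose $G(Q)<\infty$. Then $Q^+=T(Q)$ has the same support as $Q$. Gibbs' inequality and (5) give, for every $f\in\mathcal F$,

$$\begin{aligned}g_j(Q^+,f)&\le\langle P_j-R_j,f\rangle+\mathrm{KL}(R_j,Q^+)\\&\le\langle P_j-R_j,f_j\rangle+\mathrm{KL}(R_j,Q^+)=F_j(Q)+\langle R_j,\log(Q/Q^+)\rangle.\end{aligned}$$

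Maximize over $f$, average over $j$, and add the public term. This yields

$$G(Q^+)\le G(Q)-\mathrm{KL}(Q^+,Q).\tag{6}$$

The function $G$ is lower semicontinuous, so it has a minimizer. By (6), every minimizer is a fixed point of $T$. By (6) and convexity, $G(Q_t)$ is nonincreasing.

*Distance to a minimizer.* Fix a minimizer $Q^*$, with maximizers $f_j^*$ and tilts $R_j^*$. Let $Q$ have full support. Now allow any $f_j\in\mathcal F$ with $g_j(Q,f_j)\ge F_j(Q)-\xi$, and put $R_j=Q^{f_j}$ and $Q^+=\alpha Q_0+\lambda\sum_jw_jR_j$. Using (5) at $Q^*$,

$$\begin{aligned}\mathrm{KL}(R_j^*,R_j)&=\langle R_j^*,\log(Q^*/Q)\rangle+\langle R_j^*,f_j^*-f_j\rangle-\log\langle Q^*,e^{f_j^*}\rangle+\log\langle Q,e^{f_j}\rangle\\&\le\langle R_j^*,\log(Q^*/Q)\rangle+F_j(Q^*)-F_j(Q)+\xi.\end{aligned}$$

Since $Q^*=\alpha Q_0+\lambda\sum_jw_jR_j^*$, joint convexity gives $\mathrm{KL}(Q^*,Q^+)\le\lambda\sum_jw_j\mathrm{KL}(R_j^*,R_j)$. The same identity gives

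$$\lambda\sum_jw_j\langle R_j^*,\log(Q^*/Q)\rangle=\mathrm{KL}(Q^*,Q)-\alpha\big[\mathrm{KL}(Q_0,Q)-\mathrm{KL}(Q_0,Q^*)\big].$$

Together these show that $\mathrm{KL}(Q^*,Q^+)\le\mathrm{KL}(Q^*,Q)-[G(Q)-G(Q^*)-\xi]$. By convexity of KL in its second argument,

$$\mathrm{KL}(Q^*,Q_{t+1})\le\mathrm{KL}(Q^*,Q_t)-\eta_t\big[G(Q_t)-G(Q^*)-\xi\big].\tag{7}$$

*Conclusion.* Summing (7) proves the claim for approximate maximizers. For $\xi=0$, monotonicity of $G(Q_t)$ then gives (3).

Consequently any subsequential limit $Q_\infty$ is a minimizer. By (7), $\mathrm{KL}(Q_\infty,Q_t)$ is nonincreasing. It tends to zero along the subsequence, so $Q_t\to Q_\infty$.

Finally, $G\ge0$ and $G(Q_0)\le\varepsilon/2$. With unit steps from $Q_0$, (6) gives $\sum_{s\le t}\mathrm{KL}(T(Q_s),Q_s)\le\varepsilon/2$. Pinsker's inequality gives the bound $\sqrt{\varepsilon/t}$. ∎

### C. Proof of Theorem 3

The parameters satisfy $\zeta=2bk\eta^2$ and $\eta+\zeta\le1/2$. By induction, $Q_t(x)\ge\zeta/(k(\eta+\zeta))$.

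Condition on the past. Let $f_t$ be the user's maximizer, and put $r=Q_t^{f_t}/Q_t\le b$. For a symbol $x$, set $v=(\eta\mathbf 1\{X_t=x\}+\zeta/k)/Q_t(x)$. Then

$$\mathbb Ev=\eta r(x)+\frac{\zeta}{kQ_t(x)},\qquad\frac{\mathbb Ev^2}{2}\le\frac{\eta^2b}{Q_t(x)}+\frac{\zeta^2}{k^2Q_t(x)^2}\le\frac{\zeta}{kQ_t(x)}.$$

Since $\log(1+v)\ge v-v^2/2$ for $v\geq 0$,

$$\mathbb E\log\frac{Q_{t+1}(x)}{Q_t(x)}\ge\eta\,(r(x)-1)-\zeta.\tag{8}$$

For any distribution $Q$,

$$\langle Q,r\rangle-1\ge\log\langle Q,r\rangle\ge F_{P_t}(Q_t)-F_{P_t}(Q).$$

Average (8) under $Q$ and sum over $t$. The left side telescopes to at most $\log k$. Thus

$$\eta\,\mathbb E\sum_t\big[F_{P_t}(Q_t)-F_{P_t}(Q)\big]\le\log k+n\zeta=2\log k.$$

Divide by $\eta n$. ∎

### D. Encoding a network in a population

From now on, $\tau>\varepsilon/4$, $\alpha>0$ and $\lambda b>1$. The first assumption says exactly that $a<1$. Define

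$$q=\frac{1-a}{b-a},\qquad h=\lambda(b-a),\qquad\nu=\frac\alpha h,\qquad\gamma=q+\nu=\frac{1-\lambda a}{h}.$$

We have $0<q<1/2$ because $a+b\ge b^{-1}+b>2$. We have $\gamma<1$ because $\lambda b>1$.

**Ranked users.** Fix $\ell\in(0,1)$ and put $\beta=\ell/b^2$. The *ranked user* with order $y_1,\dots,y_k$ holds $P(y_j)\propto\beta^j$. Define the *share* of each symbol by

$$\sigma(y_j)=\mathrm{clip}\big(q-Q(\{y_1,\dots,y_{j-1}\});\,0,\,Q(y_j)\big).$$

Thus $\sigma$ selects the first $q$ units of $Q$-mass in the order. Put $L=aQ+(b-a)\sigma$.

**Lemma 8** *Suppose $Q\ge\ell$ pointwise. Then $S_\tau(P,Q)(y_j)\le L(y_j)$ for all $j\ge2$. If also $Q(y_1)\le q$, then $S_\tau(P,Q)=L$.*

*Proof.* We have $1-P(y_1)\le\beta\le a\ell$. Hence $R_{1,a}(y_j)=aQ(y_j)$ for $j\ge2$.

If $Q(y_1)\le q$, the mass of $R_{1,a}$ is at most $a+(b-a)q=1$. So the sampler has the form $\mathrm{clip}(sP;aQ,bQ)$. From each symbol to the next, the ratio $P/Q$ is multiplied by at most $\beta/\ell\le a/b$. Once a symbol is below its upper bound, all later symbols are therefore at their lower bounds. Normalization then forces the sampler to equal $L$.

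If $Q(y_1)>q$, the mass of $R_{1,a}$ is at least

$$\min\{bQ(y_1),P(y_1)\}+a(1-Q(y_1))\ge1.$$

A normalizing point then occurs no later than $(1,a)$. So the sampler is at most $aQ\le L$ on $y_2,\dots,y_k$. ∎

Let $\bar\sigma$ be the population average of the shares. Whenever every user's sampler equals her $L$,

$$T(Q)-Q=h\,(\nu Q_0+\bar\sigma-\gamma Q).\tag{9}$$

**The population.** Let $V=\{1,\dots,n\}$, and give each vertex $i$ a set of inputs $I_i\subseteq V\setminus\{i\}$. Let $d_i$ be the number of sets $I_j$ that contain $i$. Put $m=\lceil2b/\alpha\rceil$, and choose a rational $p$ with

$$\max\{0,\gamma-\nu/q\}<p<\min\{\gamma,1-\gamma\}.$$

This is possible because $(\gamma-\nu/q)-(1-\gamma)=(2q-1)(1+\nu/q)<0$. In particular, $(\gamma-p)q<\nu$.

Let $\rho>0$ be a sufficiently small rational constant. Both $\rho$ and the constants in $O(\cdot)$ depend only on $\varepsilon,\tau,\alpha$, and those constants do not depend on $\rho$. Set

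$$\theta=\rho/n,\qquad\kappa=\rho\theta/n^2,\qquad\delta=\rho^2\kappa\theta=\rho^5/n^4.$$

The domain is $\{A,B\}\cup V\cup Z$, where $|Z|=m$. The public distribution is

$$Q_0(x)=\rho\kappa\theta/\nu\quad(x\in V\cup Z),\qquad Q_0(A)=(\gamma-p)(q-\theta)/\nu,$$

with the remaining mass on $B$. Both $Q_0(A)$ and $Q_0(B)$ are bounded below by positive constants. Take $\ell=\frac\alpha2\min_xQ_0(x)=h\rho\kappa\theta/2$, so that $\ell\ge\delta$.

For each $z\in Z$ and each row below, include a ranked user with $1/m$ of the row's weight. She lists $z$ first, then the row, and then $Z\setminus\{z\}$.

| Row | Order | Weight |
|---|---|---|
| 1 | $A,\ B,\ V$ | $p$ |
| 2 | $V,\ B,\ A$ | $\gamma-(n+\frac14)\kappa$ |
| 3 | $B,\ A,\ V$ | the remainder |
| $4_i$, for $i\in V$ | $I_i,\ A,\ i,\ B,\ V\setminus(I_i\cup\{i\})$ | $\kappa$ |
| $5_i$, for $i\in V$ | $i,\ B,\ A,\ V\setminus\{i\}$ | $(n-d_i)\kappa$ |

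Orders within blocks are arbitrary, and a row may be split among several such orders. Rows 4 and 5 have total weight at most $2\rho\theta$. Row 3 has weight $1-p-\gamma+O(\rho)>0$.

Write $u=Q(A)$, $x_i=Q(i)$ and $N=Q(V)$.

**Lemma 9** *If $\|T(Q)-Q\|_1\le\delta$, then $Q(Z)=O(\rho\kappa\theta)$, $N\le5\rho$ and $u=q-\theta+O(\rho\theta)$. The values $v_i=x_i/\theta$ satisfy*

$$v_i=4\Big(1-\sum_{j\in I_i}v_j\Big)_++O(\rho).\tag{10}$$

*Proof.* We have $Q\ge\alpha Q_0-\delta\ge\ell$, so Lemma 8 applies.

*Step 1: $Z$ is small.* A final block of mass $y$ has total share $(y-1+q)_+\le qy$, so its $L$-mass is at most $y$. A user who lists $z$ first therefore gives $Z$ mass at most $bQ(z)+Q(Z)$. Averaging,

$$Q(Z)-\delta\le\alpha Q_0(Z)+\lambda(1+b/m)Q(Z)\le\alpha Q_0(Z)+(1-\alpha/2)Q(Z).$$

Thus $Q(Z)=O(\rho\kappa\theta)$, and in particular $Q(Z)\le\rho\theta<q$. Every sampler now equals its $L$. By (9), every set $W$ of symbols satisfies

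$$|\gamma Q(W)-\nu Q_0(W)-\bar\sigma(W)|\le\delta/h.\tag{11}$$

*Step 2: a lower bound on $u$.* If $u\le q-Q(Z)$, row 1 gives $A$ the share $u$. Then (11) gives $(\gamma-p)u\ge(\gamma-p)(q-\theta)-\delta/h$. Otherwise $u>q-\theta$. In both cases,

$$u\ge q-\theta-O(\delta).$$

*Step 3: $N<1/2$.* Rows 1 and 3 have total weight $1-\gamma+O(\rho)$ and give $V$ a share of at most $(N+Q(Z)-1+q)_+$. Every other row gives it at most $q$. By (11),

$$\gamma(N-q)-(1-\gamma)(N-1+q)_+\le O(\rho).$$

The left side is concave in $N$. It equals $\gamma(1/2-q)>0$ at $N=1/2$, and $\nu>0$ at $N=1$. For small $\rho$ this excludes $N\ge1/2$.

*Step 4: each $x_i$ is small.* We now have $Q(A)+Q(B)>q$, so a symbol listed after both $A$ and $B$ has no share. Vertex $i$ is listed before both in row 2, row $5_i$, and the rows $4_j$ with $i\in I_j$. These rows have total weight $\gamma-\kappa/4$. The only row that lists $i$ between $A$ and $B$ is $4_i$. Therefore

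$$\bar\sigma(i)\le(\gamma-\kappa/4)x_i+\kappa(q-u)_+.$$

By (11) and Step 2, $x_i\le4\theta(1+O(\rho))\le5\theta$. Hence $N\le5\rho$.

*Step 5: an upper bound on $u$.* Rows 2 and 3 give $A$ a share of at most $(q-Q(B))_+$. By (11),

$$\gamma u\le(\gamma-p)(q-\theta)+p\min\{u,q\}+(1-p)(u+6\rho-1+q)_++O(\rho\theta).\tag{12}$$

It follows that $\gamma(u-q)-(1-p)(u-1+q)_+\le O(\rho)$. The left side is concave in $u$. It is positive at $u=1/2$ and equals $\nu-(\gamma-p)q>0$ at $u=1$. So $u<1/2$, and the positive part in (12) vanishes. Now (12) gives $u\le q-\theta+O(\rho\theta)$.

*Step 6: the network equation.* Since $N+Q(Z)<q$, a vertex listed before both $A$ and $B$ has its full mass as its share. In row $4_i$, the share of $i$ is within $Q(Z)$ of $\mathrm{clip}(e_i;0,x_i)$, where $e_i=q-u-Q(I_i)$. Dividing (11) by $\kappa$ gives

$$x_i/4=\rho\theta+\mathrm{clip}(e_i;0,x_i)+O(\rho^2\theta).$$

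For small $\rho$, the case $e_i\ge x_i$ would imply $x_i/4>x_i$, which is impossible. So the clip equals $(e_i)_+$. Substituting $q-u=\theta+O(\rho\theta)$ proves (10). ∎

### E. Proof of Theorem 5

Take $n=3$ and $I_i=\{i-1\}$, with indices modulo 3. Split each row equally among all orders of its blocks of vertices. The population and $Q_0$ are then invariant under cyclic shifts of $V$. The three vertices are the designated symbols.

*The fixed point is unique.* One exists by Brouwer's theorem on $\{Q\ge\alpha Q_0\}$. At any fixed point, Lemma 9 applies and (11) holds with zero error.

A symbol $z\in Z$ has a share only when it is listed first, so $(\gamma-1/m)Q(z)=\nu Q_0(z)$. This determines a common value $Q(z)=z^*$. Put $\theta'=q-u-z^*=\theta(1+O(\rho))$. Step 6, now without error terms, gives

$$x_i=\phi(x_{i-1}),\qquad\phi(x)=4\rho\theta+4(\theta'-x)_+.$$

Each $x_i$ is a fixed point of the nonincreasing function $\phi\circ\phi\circ\phi$. So all three equal a common value $x^*=\phi(x^*)$. Since $4\rho\theta<\theta'$, we obtain

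$$x^*=\tfrac45(\rho\theta+\theta'),\qquad0<\theta'-x^*<x^*.\tag{13}$$

Thus $A$ has share $u$ in rows 1 and $4_i$. It has no share in the other rows, because $Q(B)>q$. This gives $(\gamma-p-3\kappa)u=\nu Q_0(A)$, which determines $u$ and hence the whole fixed point $Q^*$.

*The fixed point is unstable.* The strict inequalities that determine the shares, including (13), persist near $Q^*$. There, (9) reads

$$T(Q)(i)-x_i=h\kappa\big(\rho\theta+q-u-Q(Z)/m-x_{i-1}-x_i/4\big).$$

Let $\omega$ be a primitive cube root of unity, and put $\chi(Q)=\sum_j\omega^jx_j$. This vanishes exactly when $x_1=x_2=x_3$. Whenever $Q_t$ is near $Q^*$,

$$\chi(Q_{t+1})=\big(1-\eta_th\kappa(\tfrac14+\omega)\big)\chi(Q_t).\tag{14}$$

The multiplier has real part $1+\eta_th\kappa/4>1$.

*An invariant neighbourhood.* Let

$$\mathcal D=\{Q:\ Q\ge\alpha Q_0,\ \ Q(z)\le q/m\text{ for all }z\in Z\}.$$

For small $\rho$ we have $Q_0(z)\le q/(2m)$, so $\mathcal D$ is a compact convex neighbourhood of $Q_0$. On $\mathcal D$, equation (9) holds and the final blocks $Z\setminus\{z\}$ have no share. Therefore

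$$T(Q)(z)=\alpha Q_0(z)+(\lambda a+h/m)Q(z)\le\alpha Q_0(z)+(1-\alpha/2)q/m\le q/m.$$

So iterates that start in $\mathcal D$ remain there.

*Unequal masses stay unequal.* Let $Q\in\mathcal D$. Let $x_i$ and $x_j$ be the largest and smallest vertex masses, and suppose $D=x_i-x_j>0$.

In rows 1–3, pair each order with the order obtained by exchanging $i$ and $j$. For suitable $y,y'$, the total share of $i$ over the pair is

$$\mathrm{clip}(y;0,x_i)+\mathrm{clip}(y'-x_j;0,x_i).$$

The total share of $j$ is the same expression with $x_i$ and $x_j$ exchanged, so it is no larger.

Rows 4 and 5 have total weight $9\kappa$. By cyclic symmetry, their contribution to $\bar\sigma(j)$ at $Q$ equals their contribution to $\bar\sigma(i)$ at a cyclic shift $Q'$ of $Q$. Each share is 1-Lipschitz in $\|\cdot\|_1$, and $\|Q-Q'\|_1\le3D$. Hence

$$T(Q)(i)-T(Q)(j)\ge(\lambda a-27h\kappa)D>0.$$

The masses of $i$ and $j$ thus remain unequal after a step of any size. So $\chi(Q_1)\ne0$ implies $\chi(Q_t)\ne0$ for all $t$.

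*Conclusion.* Suppose that $Q_1\in\mathcal D$, that $\chi(Q_1)\neq0$, and that $Q_t$ converges. Since $T$ is continuous and $\sum_t\eta_t=\infty$, the limit is a fixed point, so it is $Q^*$. Then $\chi(Q_t)\to0$. But by (14), the positive sequence $|\chi(Q_t)|$ is eventually increasing. This is a contradiction. ∎

### F. Proof of Theorem 6

*Membership.* The map $T$ is Lipschitz and sends the simplex $\{Q\ge\alpha Q_0\}$ into itself. It is exactly computable in polynomial time, because the mass of $R_{s,c}$ is piecewise linear along $\Gamma$ with $O(k)$ breakpoints. Finding an approximate fixed point of such a map is in PPAD [16].

*Hardness.* An instance of Pure-Circuit is a set of gates, each on three distinct nodes, such that every node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to these rules:

- **NOR** has two inputs and one output. If both inputs are 0, the output is 1. If either input is 1, the output is 0.
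- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [12, Theorem 2.1].

Make each node a vertex. For a NOR gate with inputs $i,j$ and output $o$, put $I_o=\{i,j\}$. For a PURIFY gate with input $i$ and outputs $o,o'$, add two vertices $r,r'$ and put

$$I_r=I_{r'}=\{i\},\qquad I_o=\{r\},\qquad I_{o'}=\{r,r'\}.$$

Build the population of Appendix D, with one order per row and choice of $z$. Choose $\rho$ so that the error in (10) is at most $1/20$. There are $O(n)$ user types, all numbers have polynomially many bits, and $\delta=\rho^5/n^4=\Theta(k^{-4})$.

Given $Q$ with $\|T(Q)-Q\|_1\le\delta$, decode $v_i\le1/4$ as 0, decode $v_i\ge1$ as 1, and decode all other values as $\bot$. We check the gates using (10).

- For NOR, two 0 inputs give $v_o\ge1.95$. An input equal to 1 gives $v_o\le0.05$.
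- For PURIFY with input 0, we have $v_r,v_{r'}\ge2.95$, so both outputs are at most $0.05$.
- For PURIFY with input 1, we have $v_r,v_{r'}\le0.05$, so both outputs are at least $3.55$.
- For PURIFY with any input, $|v_r-v_{r'}|\le0.1$. If $v_r\le0.6$, then $v_o\ge1.55$. Otherwise $v_r+v_{r'}\ge1.1$, and $v_{o'}\le0.05$.

The decoded assignment satisfies every gate. ∎
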